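\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{The random Tukey depth is a smoothed Tukey depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The random Tukey depth of a point is the least mass of $k$ randomly oriented halfspaces through it. Briend, Lugosi and Oliveira showed that, for isotropic log-concave distributions in $\R^d$, it stays near $1/2$ at points of intermediate depth until $k$ is exponential in $d$. We determine its value for every $k$. It is close to the least Tukey depth of the point after adding to the distribution Gaussian noise of variance at least $1/(k^{2/(d-1)}-1)$. At intermediate depth the error is polynomially small in $d$ for all $k$, and it is of order at most $d^{-1/2}\log^3d$ for $k\le e^{O(d)}$. This identifies the number of directions needed for accuracy $\epsilon$. For symmetric distributions this number lies between $(c\log(1/\epsilon))^{(d-1)/2}$ and $(C/\epsilon)^{(d-1)/2}$, and both bounds are attained. Without symmetry, $C^d$ directions may suffice. We also show that, with $Cd\le k\le e^{o(d)}$ directions, the maximizer of the random depth converges to the mean, which may differ from the Tukey median.
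\end{abstract}

\section{Introduction}

The halfspace depth of Tukey \cite{Tuk75} orders the points of $\R^d$ from the center of a distribution outwards. For $x\in\R^d$ and $u\in S^{d-1}$, let $H(x,u)=\{y:\ip yu\le\ip xu\}$. The depth of $x$ with respect to a probability measure $\mu$ is
\[
\ol d(x)=\inf_{u\in S^{d-1}}\mu(H(x,u))~,
\]
and its maximizers are the Tukey medians. For empirical measures, evaluating the infimum is {\sc np}-hard \cite{JP78}. A common substitute, due to Dyckerhoff \cite{Dyc04} and to Cuesta-Albertos and Nieto-Reyes \cite{CN08}, is the \emph{random Tukey depth}
\[
\ol D_k(x)=\min_{i=1,\ldots,k}\mu(H(x,U_i))~,
\]
where $U_1,\ldots,U_k$ are independent and uniform on $S^{d-1}$.

Throughout the paper, $d\ge3$ and $\mu$ is log-concave and isotropic, that is, it has a log-concave density, mean zero and identity covariance. We only discuss population quantities. By the Vapnik--Chervonenkis inequality, replacing $\mu$ by the empirical measure of $n$ samples changes both depths by $O(\sqrt{d\log n/n})$ with high probability; see \cite[Lemma 1]{BLO}.

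Briend, Lugosi and Oliveira \cite{BLO} studied the quality of the approximation in this model. Their central result \cite[Theorem 9]{BLO} concerns points with $\ol d(x)=\gamma\in(0,1/2)$ and reads
\begin{equation}\label{eq:BLO}
\PP\left\{\ol D_k(x)\le\frac12-C_\gamma\, r\log^2\frac1r\right\}\le 2ke^{-(d-1)r^2/2}~.
\end{equation}
Thus $k$ must be exponential in $d$ before $\ol D_k(x)$ can approach $\ol d(x)$. The bound is one-sided, and it is informative only when $(\log k)/d$ is small. It does not say what the random depth computes, or how many directions a given accuracy takes.

We answer both questions. For $s\ge0$, let $\ol d(x;s)$ be the Tukey depth of $x$ with respect to the convolution $\mu*\mathcal N(0,sI)$, and set $\ol d(x;\infty)=1/2$. Define
\begin{equation}\label{eq:Delta}
\Delta_k(x)=\min_{s_k\le s\le\infty}\ol d(x;s)~,\qquad\text{where}\qquad s_k=\frac1{k^{2/(d-1)}-1}~.
\end{equation}
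Our main result, Theorem \ref{thm:main}, says that $\ol D_k(x)$ concentrates around $\Delta_k(x)$. If $\mu$ is centrally symmetric, then $\ol d(x;s)$ is nondecreasing in $s$ (see Section \ref{sec:cost}), so that $\Delta_k(x)$ is just the depth of $x$ in $\mu*\mathcal N(0,s_kI)$.

The letters $c,C$ denote positive universal constants that may change from line to line. Subscripts, as in $C_\gamma$, indicate dependence on parameters. We write $\Phi$ for the standard normal distribution function.

\subsection{Related literature}

The closest work is \cite{BLO}, from which we take the model and the idea of applying L\'evy's isoperimetric inequality to the directions. Nagy, Dyckerhoff and Mozharovskyi \cite{NDM20} give rates, uniform in $x$, for a fixed distribution as $k\to\infty$. Their rates for elliptically symmetric laws correspond to the exponent $(d-1)/2$ in Corollary \ref{cor:cost}. Chen, Morin and Wagner \cite{CMW13} analyze a different randomized approximation for finite point sets.

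Most marginals of $\mu$ are nearly Gaussian, by Klartag's central limit theorem \cite{Kla07}. The typical Kolmogorov distance is $O(1/d)$; this is due to Klartag \cite{Kla26}, sharpening work of Bobkov, Chistyakov and G\"otze \cite{BCG20}. For exponential $k$, however, the random depth is decided by rare directions, whose marginals need not be Gaussian. For the cube, Johnston, Kabluchko and Prochno \cite{JKP22} proved a large deviation principle for the law of a random marginal. Gaussian convolutions appear in their rate function in the same way as in \eqref{eq:Delta}. Their result is asymptotic and uses the independence of the coordinates.

Our proof shows that a certain set of gradients has small Gaussian width. This kind of complexity condition comes from the theory of nonlinear large deviations of Chatterjee and Dembo \cite{CD16} and Eldan \cite{Eld18}. We verify it with a Stein kernel. Kernels with polylogarithmic bounds for log-concave measures were constructed by Mikulincer and Shenfeld \cite{MS24}; see also Fang and Koike \cite{FK24}. We obtain the version we need from the parallel coupling of Klartag and Lehec \cite{KLpar}. We also use Letwin's variance bound for quadratic forms \cite{Let26} and the slicing theorem \cite{KLslice}. Up to its constant, the former is now also a special case of the Kannan--Lov\'asz--Simonovits inequality; see \cite{BKL26}.

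\subsection{Contributions and outline}

\subsubsection*{Sampling directions amounts to adding noise}

Section \ref{sec:formula} contains the main theorem, which has the following consequences.

\begin{tcolorbox}
\begin{corollary}\label{cor:formula}
Let $\mu$ be isotropic and log-concave on $\R^d$.
\begin{itemize}
\item[(a)] If $\ol d(x)\ge\gamma>0$, then $\E|\ol D_k(x)-\Delta_k(x)|\le C_\gamma d^{-1/9}$ for every $k\ge1$. If moreover $k\le e^{\alpha d}$, then
\[
\E|\ol D_k(x)-\Delta_k(x)|\le C_{\alpha,\gamma}\frac{\log^3d}{\sqrt d}~.
\]
\item[(b)] For every $x\in\R^d$ and $k\ge2$,
\[
\E|\ol D_k(x)-\Delta_k(x)|\le C\big(d^{-1/9}+(\log k)^{-1/3}\big)~.
\]
\item[(c)] If $k\to\infty$ and $\log k=o(d)$, then, uniformly in $\mu$ and $x$,
\[
\E\left|\ol D_k(x)-\Phi\Big(-\|x\|\sqrt{2(\log k)/d}\Big)\right|\to0~.
\]
\end{itemize}
\end{corollary}
\end{tcolorbox}

Parts (b) and (c) cover shallow, intermediate and deep points at once. By (c), a subexponential number of directions reveals, to first order, only the distance of $x$ from the mean.

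The power $d^{-1/2}$ in (a) cannot be improved over the stated range of $k$. Indeed, for Gaussian $\mu$ and $\|x\|=1$, the variable $\ol D_1(x)=\Phi(\ip x{U_1})$ already fluctuates on that scale. We do not claim that the other exponents are sharp.

\subsubsection*{The price of accuracy depends on symmetry}

Let $k_\epsilon(x)$ be the least $k$ such that $\PP\{\ol D_k(x)-\ol d(x)\le\epsilon\}\ge1/2$. Inequality \eqref{eq:BLO} gives $k_\epsilon(x)\ge e^{c_\gamma d}$ for small $\epsilon$. In Section \ref{sec:cost} we express $k_\epsilon(x)$ through the amount of noise that raises the depth of $x$ by $\epsilon$. This gives its extreme orders of growth.

\begin{tcolorbox}
\begin{corollary}\label{cor:cost}
Let $\mu$ be isotropic and log-concave, let $\ol d(x)=\gamma\in(0,1/2)$, and let $d^{-1/9}\le\epsilon\le c_\gamma$. Then
\[
e^{c_\gamma d}\le k_\epsilon(x)\le(C_\gamma/\epsilon)^{(d-1)/2}~.
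\]
If $\mu$ is centrally symmetric, then also
\[
k_\epsilon(x)\ge\big(c_\gamma\log(1/\epsilon)\big)^{(d-1)/2}~.
\]
Up to the values of the constants, the upper bound is attained by the Gaussian measure, and the last bound at a point of the cube. For $\gamma<2/5$, the first lower bound is attained as well.
\end{corollary}
\end{tcolorbox}

In particular, for symmetric measures no budget of the form $C^d$ makes the error at a point of depth $\gamma$ tend to zero.

\subsubsection*{The random Tukey median finds the mean}

For halfspace symmetric $\mu$, it is shown in \cite{BLO} that maximizing $\ol D_k$ with $k$ of order $d\log d$ locates the Tukey median to any precision. The authors ask whether the median can be localized in this way without symmetry. Section \ref{sec:median} shows that it can be localized within a constant distance, and in general no better.

\begin{tcolorbox}
\begin{corollary}\label{cor:median}
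Let $d\to\infty$ with $k\ge Cd$ and $\log k=o(d)$. Uniformly over isotropic log-concave $\mu$, the maximizers of $\ol D_k$ converge in probability to the mean of $\mu$. With probability tending to one, they lie within distance $2$ of every Tukey median. There are measures for which, with probability tending to one, they lie at distance at least $0.08$ from every Tukey median.
\end{corollary}
\end{tcolorbox}

\section{A formula for the random Tukey depth}\label{sec:formula}

In this section we prove the main theorem and deduce Corollary \ref{cor:formula}.

\begin{theorem}\label{thm:main}
Let $\mu$ be an isotropic log-concave measure on $\R^d$. For all $k\ge1$, $x\in\R^d$ and $\lambda\ge1$, with probability at least $1-3e^{-c\lambda^2}$,
\[
|\ol D_k(x)-\Delta_k(x)|\le C\lambda\left(\frac{\|x\|}{\sqrt d}+\min\left\{k^{3/(d-1)}\,\frac{\log^3d}{\sqrt d}\,,\ \Big(\frac{\log^3d}{d}\Big)^{1/8}\right\}\right).
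\]
\end{theorem}

Let $X\sim\mu$, and let $Z$ be an independent standard normal variable. We write $G$ for a standard normal vector in $\R^d$, $U$ for a uniform vector on $S^{d-1}$, and $B$ for the closed unit ball. We extend the family of marginals of $\mu$ from the sphere to the ball: for $v\in B$, let $F_v$ and $\chi_v$ be the distribution function and the characteristic function of
\[
\ip Xv+\sqrt{1-\|v\|^2}\,Z~.
\]
Put $\Psi_x(v)=F_v(\ip xv)$, a continuous function on $B$. If $v=ru$ with $u\in S^{d-1}$ and $r>0$, then $\Psi_x(v)$ is the mass of $H(x,u)$ under $\mu*\mathcal N(0,(r^{-2}-1)I)$. Also $\Psi_x(0)=1/2$. Therefore
\begin{equation}\label{eq:twomin}
\ol D_k(x)=\min_{i\le k}\Psi_x(U_i)~,\qquad\Delta_k(x)=\min_{v\in\rho_kB}\Psi_x(v)~,\qquad\rho_k:=\sqrt{1-k^{-2/(d-1)}}~.
\end{equation}
We will show that the sets $\{U_1,\ldots,U_k\}$ and $\rho_kB$ are close in a seminorm that controls $\Psi_x$.

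We use the following known facts, together with the stability of log-concavity under linear maps and convolution.
\begin{itemize}
\item[(F1)] A log-concave density on $\R$ with mean $0$ and variance $1$ is bounded by $1$, and its third absolute moment is at most $C$ \cite{LV07}. Since it is unimodal, its characteristic function is at most $2/|t|$ in modulus.
\item[(F2)] For isotropic log-concave $X$ and any matrix $M$, $\Var\ip X{MX}\le8\|M\|_\HS^2$ \cite[Theorem 1.2]{Let26}. (The general case follows from the symmetric one by symmetrizing $M$.)
\item[(F3)] An isotropic log-concave density on $\R^d$ is bounded by $C^d$. This is the functional form of the slicing theorem \cite{KLslice}.
\end{itemize}

The key step is the next proposition. Note that the Euclidean norm of $G$ is about $\sqrt d$, so the seminorm below is far smaller on typical vectors.

\begin{proposition}\label{prop:seminorm}
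If $\mu$ has compact support, there is a seminorm $N$ on $\R^d$ with $\E N(G)\le C\log^{3/2}d$ such that, for all $v,v'\in B$ and $t\ge0$,
\[
|\chi_v(t)-\chi_{v'}(t)|\le t^2(1+t)\,\omega(v,v')~,
\]
where $\omega(v,v')=\min\big\{N(v-v'),\ \|v-v'\|\max(N(v),N(v'))\big\}$.
\end{proposition}

Let $R_T(v)=\int_T^\infty|\chi_v(t)|\,dt/t$. Fourier inversion gives $\|F_v-F_{v'}\|_\infty\le\frac1\pi\int_0^\infty|\chi_v-\chi_{v'}|\,dt/t$. Hence, for $T\ge1$,
\begin{equation}\label{eq:kol}
\|F_v-F_{v'}\|_\infty\le T^3\omega(v,v')+R_T(v)+R_T(v')~.
\end{equation}
We need two more lemmas. The first is purely geometric, and the second controls $R_T$.

\begin{lemma}\label{lem:geom}
Let $N$ be any seminorm with $\E N(G)\le\ell$, and let $\lambda\ge1$.
\begin{itemize}
\item[(i)] With probability at least $1-e^{-\lambda^2/3}$, for every $i\le k$ there is $v_i\in\rho_kB$ with $N(U_i-v_i)\le C\lambda\ell/\sqrt d$.
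\item[(ii)] For each fixed $v\in\rho_kB$, with probability at least $1-e^{-c\lambda^2}$, there is $i\le k$ with $N(U_i-v)\le C\lambda\ell/\sqrt d$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $T_k=C_0k^{1/(d-1)}\sqrt{\log d}$, where $C_0$ is a large universal constant. Then $R_{T_k}(v)\le1/d$ for all $v\in\rho_kB$, and $\PP\{R_{T_k}(U)>1/d\}\le e^{-d}/k$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Conditioning $\mu$ on large balls and restoring isotropy gives compactly supported log-concave measures that converge to $\mu$ in total variation. Both $\ol D_k(x)$ and $\Delta_k(x)$ are $1$-Lipschitz in that distance, so we may assume that $\mu$ has compact support. We may also assume $\lambda\le\sqrt d$, as otherwise the bound exceeds $1$.

Fix $T\ge1$, take $N$ from Proposition \ref{prop:seminorm}, and define the seminorm $N^*(w)=T^3N(w)+|\ip xw|$. Then $\E N^*(G)\le CT^3\log^{3/2}d+\|x\|$. Each $F_v$ is $1$-Lipschitz by (F1), so \eqref{eq:kol} gives
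\[
|\Psi_x(v)-\Psi_x(v')|\le N^*(v-v')+R_T(v)+R_T(v')~.
\]
Apply Lemma \ref{lem:geom} to $N^*$ and recall \eqref{eq:twomin}. Part (i) bounds $\ol D_k(x)$ from below. Part (ii), applied to a minimizer of $\Psi_x$ on $\rho_kB$, bounds it from above. Thus, with probability at least $1-2e^{-c\lambda^2}$,
\[
|\ol D_k(x)-\Delta_k(x)|\le C\lambda\,\frac{T^3\log^{3/2}d+\|x\|}{\sqrt d}+\max_{i\le k}R_T(U_i)+\sup_{v\in\rho_kB}R_T(v)~.
\]
If the first term of the minimum in the theorem is the smaller one, take $T=T_k$. By Lemma \ref{lem:tail}, the last two terms above sum to at most $2/d$, except with probability $e^{-d}\le e^{-\lambda^2}$. Otherwise take $T=(d/\log^3d)^{1/8}$ and use the bound $R_T\le2/T$, which follows from (F1). (If this $T$ is less than $1$, the claim is trivial.)
\end{proof}

\subsection{Construction of the seminorm}

The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:stein}
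If $\mu$ has compact support, there is a random $d\times d$ matrix $\tau$, defined jointly with $X\sim\mu$, such that $\E\|\tau\|_\op^2\le K^2$ with $K=C\log d\ge1$, and
\begin{equation}\label{eq:stein}
\E[Xf(X)]=\E[\tau\nabla f(X)]\qquad\text{for all smooth }f:\R^d\to\R~.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:seminorm}]
Taking $f$ linear in \eqref{eq:stein} shows that $\E\tau=I$. Let $\mathcal H$ be the Hilbert space obtained from the smooth functions by factoring out null elements and completing under
\[
\|f\|_{\mathcal H}^2=\E f(X)^2+K^{-2}\,\E\|\tau\nabla f(X)\|^2~.
\]
For smooth $f$, define the matrix $Lf=\E[f(X)(\tau-I)]$. We claim that
\begin{equation}\label{eq:HS}
\|Lf\|_\HS\le4K\|f\|_{\mathcal H}~.
\end{equation}
Given a matrix $M$, apply the $i$-th coordinate of \eqref{eq:stein} to $y\mapsto(My)_if(y)$ and sum over $i$. This gives
\[
\E[\ip X{MX}f(X)]=\E[\ip\tau M_\HS f(X)]+\E\ip{MX}{\tau\nabla f(X)}~,
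\]
that is,
\[
\ip{Lf}M_\HS=\E\big[(\ip X{MX}-\Tr M)f(X)\big]-\E\ip{MX}{\tau\nabla f(X)}~.
\]
By Cauchy--Schwarz, (F2) and the identity $\E\|MX\|^2=\|M\|_\HS^2$, the right-hand side is at most $(\sqrt8+K)\|M\|_\HS\|f\|_{\mathcal H}$. This proves \eqref{eq:HS}. In particular, $L$ extends to $\mathcal H$.

Now let $N=\max(N_1,N_2)$, where
\[
N_1(w)=\sup_{\|f\|_{\mathcal H}\le1}\|(Lf)^\top w\|~,\qquad N_2(w)=\sup_{\|f\|_{\mathcal H}\le1}\|(Lf)w\|~.
\]
Then $N_1(G)=\|\sum_iG_iQ_i\|_\op$, where $Q_i:\mathcal H\to\R^d$ is given by $Q_if=(Lf)^\top e_i$. These operators vanish on $\ker L$, which has codimension at most $d^2$. So we may regard them as matrices with $d$ rows and at most $d^2$ columns. The inequality for matrix Gaussian series \cite[Theorem 4.1.1]{Tro15} states that
\[
\E\Big\|\sum_iG_iQ_i\Big\|_\op\le\sqrt{2\log(d+d^2)}\ \max\Big(\Big\|\sum_iQ_i^*Q_i\Big\|_\op,\Big\|\sum_iQ_iQ_i^*\Big\|_\op\Big)^{1/2}.
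\]
The first norm in the maximum is at most $16K^2$, because $\sum_i\|Q_if\|^2=\|Lf\|_\HS^2$. For the second, note that $\ip{Q_if}v=\E[f(X)\ip{e_i}{(\tau-I)v}]$ for smooth $f$. Hence
\[
\sum_i\|Q_i^*v\|_{\mathcal H}^2\le\sum_i\E\ip{e_i}{(\tau-I)v}^2=\E\|\tau v\|^2-\|v\|^2\le K^2\|v\|^2~.
\]
Thus $\E N_1(G)\le CK\sqrt{\log d}$. The same argument applies to $N_2$, with $Q_if=(Lf)e_i$ and with $\tau^\top$ in place of $\tau$ in the last display. So $\E N(G)\le C\log^{3/2}d$.

Finally, differentiate $\chi_v(t)=e^{-t^2(1-\|v\|^2)/2}\,\E e^{\mathrm it\ip Xv}$ with respect to $v$ in a direction $w$. By \eqref{eq:stein},
\begin{align*}
\partial_w\chi_v(t)&=e^{-t^2(1-\|v\|^2)/2}\,\E\Big[\big(\mathrm it\ip Xw+t^2\ip vw\big)e^{\mathrm it\ip Xv}\Big]\\
&=-t^2e^{-t^2(1-\|v\|^2)/2}\,\big(\ip w{(Lf_1)v}+\mathrm i\ip w{(Lf_2)v}\big)~,
\end{align*}
where $f_1(y)=\cos(t\ip yv)$ and $f_2(y)=\sin(t\ip yv)$. For $v\in B$ we have $\|f_1\|_{\mathcal H}^2+\|f_2\|_{\mathcal H}^2\le1+t^2$, and therefore
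\[
|\partial_w\chi_v(t)|\le t^2(1+t)\min\{N(w),\ N(v)\|w\|\}~.
\]
Integrating along the segment from $v$ to $v'$ completes the proof.
\end{proof}

\subsection{Random directions seen through a seminorm}

For a unit vector $\theta$, the density of $\ip U\theta$ is $\kappa_d(1-t^2)^{(d-3)/2}$, with $\kappa_d\ge c\sqrt d$. For $0\le r<1$, the substitution $1-t^2=(1-r^2)(1-z^2)$, under which $t\ge z$, gives
\begin{equation}\label{eq:cap}
\PP\{\ip U\theta>r\}\le\tfrac12(1-r^2)^{(d-1)/2}~.
\end{equation}
Let $A\subset S^{d-1}$ be closed with $\PP\{U\in A\}\ge1/2$. By L\'evy's isoperimetric inequality \cite{Led01}, each geodesic neighborhood of $A$ has at least the measure of the corresponding neighborhood of a hemisphere. So, with probability at least $1-\frac12(1-r^2)^{(d-1)/2}$, the vector $U$ makes an angle at most $\arcsin r$ with some $w\in A$. In that case
\begin{equation}\label{eq:levy}
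U=\ip Uw\,w+v~,\qquad w\in A~,\qquad\|v\|\le r~,\qquad\|U-w\|\le2r~.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:geom}]
By Jensen's inequality, $\E N(PG)\le\ell$ for every orthogonal projection $P$. Using projections of rank one, and of rank at least $d-1$, we get
\begin{equation}\label{eq:Nfacts}
N(y)\le2\ell\|y\|\quad\text{for all }y~,\qquad\E N(V)\le2\ell/\sqrt d~,
\end{equation}
whenever $V$ is uniform on the unit sphere of a subspace of dimension at least $d-1$. Write $\rho=\rho_k$ and $h=\lambda/\sqrt d$, and recall that $(1-\rho^2)^{(d-1)/2}=1/k$.

(i) Let $r=\rho+h$. If $r\ge1$, take $v_i=\rho U_i$ and use \eqref{eq:Nfacts}. Otherwise let $A=\{w\in S^{d-1}:N(w)\le4\ell/\sqrt d\}$, which has measure at least $1/2$. Since $1-r^2\le(1-\rho^2)(1-h^2)$, the probability that \eqref{eq:levy} fails for some $U_i$ is at most $(1-h^2)^{(d-1)/2}\le e^{-\lambda^2/3}$. When \eqref{eq:levy} holds for $U_i$, we have $N(U_i-v)\le4\ell/\sqrt d$. The point $v_i\in\rho B$ nearest to $v$ satisfies $N(v-v_i)\le2\ell h$, which proves (i).

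(ii) If $\|v\|\le2h$, then $N(v)\le4\ell h$, and it suffices to bound $N(U_1)$ by part (i) with $k=1$. Otherwise let $\theta=v/\|v\|$ and $J=[\|v\|-2h,\|v\|-h]$. For $t\in J$ we have $0\le t\le\rho-h$, so $1-t^2\ge(1-\rho^2)(1+h^2)$. Consequently
\[
\PP\{\ip U\theta\in J\}\ge\frac{c\sqrt d\,h}{k}(1+h^2)^{(d-1)/2}\ge\frac{c\lambda^3}k~.
\]
Write $U=\ip U\theta\theta+\sqrt{1-\ip U\theta^2}\,V$, where $V$ is uniform on the unit sphere of $\theta^\perp$ and independent of $\ip U\theta$. With probability at least $1/2$, $N(V)\le4\ell/\sqrt d$. If this happens and $\ip U\theta\in J$, then $N(U-v)\le4\ell h+4\ell/\sqrt d$. The probability that none of $U_1,\ldots,U_k$ has both properties is at most $e^{-c\lambda^3}$.
\end{proof}

\subsection{High frequencies}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
For $v\in\rho_kB$ we have $|\chi_v(t)|\le\exp(-t^2k^{-2/(d-1)}/2)$, which gives the first claim.

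For the second, let $p=\lfloor d/(2\log d)\rfloor\ge1$. By (F3), the sum of $p$ independent copies of $X$ has density at most $(C/\sqrt p)^d$. Plancherel's theorem then gives
\[
\int_{\R^d}\big|\E e^{\mathrm i\ip X\xi}\big|^{2p}\,d\xi\le(C/\sqrt p)^d~.
\]
Put $S(u)=\int_0^\infty|\chi_u(t)|^{2p}t^d\,dt/t$. The sphere has surface area at least $(c/\sqrt d)^d$, so polar coordinates yield $\E S(U)\le(C_1\sqrt{\log d})^d$ with $C_1$ universal. Take $C_0\ge e^2C_1$. By Markov's inequality, $S(U)\le(T_k/e)^d$ with probability at least $1-e^{-d}/k$. On this event, H\"older's inequality and $2p-1\le d$ give
\[
R_{T_k}(U)\le S(U)^{\frac1{2p}}\left(\int_{T_k}^\infty t^{-\frac d{2p-1}}\,\frac{dt}t\right)^{\frac{2p-1}{2p}}\le\left(\frac{S(U)}{T_k^d}\right)^{\frac1{2p}}\le e^{-d/(2p)}\le\frac1d~.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:formula}}

We first record two estimates. Chebyshev's inequality in the direction of $x$ shows that
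\begin{equation}\label{eq:cheb}
\ol d(x)\ge\gamma\quad\Longrightarrow\quad\|x\|\le\gamma^{-1/2}~.
\end{equation}
For $\|v\|\le1/2$, Taylor's formula and (F1) give $|\chi_v(t)-e^{-t^2/2}|\le C\|v\|^3t^3e^{-3t^2/8}$. By Fourier inversion,
\begin{equation}\label{eq:cubic}
\|F_v-\Phi\|_\infty\le C\|v\|^3\qquad\text{for all }v\in B~,
\end{equation}
the case $\|v\|>1/2$ being trivial.

Part (a) follows from \eqref{eq:cheb} by integrating the tail bound of Theorem \ref{thm:main}.

For (b), let $q=\min(\log k,d)$, which we may assume to be large. Note that $\rho_k^2\ge q/(2d)$. If $\rho_k\|x\|\le q^{1/6}$, then $\|x\|/\sqrt d\le Cq^{-1/3}$ and Theorem \ref{thm:main} gives the claim. Otherwise let $v=-\rho_kx/\|x\|$. By Chebyshev's inequality, $\Delta_k(x)\le\Psi_x(v)\le q^{-1/3}$. Apply Lemma \ref{lem:geom}(ii) to the seminorm $|\ip x\cdot|$ with $\lambda=c\sqrt q$. With probability at least $1-e^{-cq}$, some $U_i$ satisfies $\ip x{U_i}\le-\rho_k\|x\|/2$, and then $\ol D_k(x)\le4q^{-1/3}$. This proves (b).

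For (c), \eqref{eq:twomin} and \eqref{eq:cubic} give $|\Delta_k(x)-\Phi(-\rho_k\|x\|)|\le C\rho_k^3$. When $\log k=o(d)$, we have $\rho_k\sim\sqrt{2(\log k)/d}\to0$. Since $\sup_t|\Phi(at)-\Phi(t)|\to0$ as $a\to1$, the claim follows from (b). \qed

\section{The number of directions needed at intermediate depth}\label{sec:cost}

In this section we invert the formula of Theorem \ref{thm:main}. For a fixed point $x$, let
\[
s(\epsilon)=\max\big\{s\in[0,\infty]:\ \ol d(x;s)\le\ol d(x)+\epsilon\big\}~.
\]
By the continuity of $\Psi_x$, the maximum exists, and it is positive when $\epsilon>0$.

\begin{theorem}\label{thm:cost}
Let $\mu$ be isotropic and log-concave, let $\ol d(x)=\gamma>0$, and put $\eta=C_\gamma(d^{-1}\log^3d)^{1/8}$. For every $\epsilon>\eta$,
\[
\Big(1+\frac1{s(\epsilon+\eta)}\Big)^{(d-1)/2}\le k_\epsilon(x)\le\left\lceil\Big(1+\frac1{s(\epsilon-\eta)}\Big)^{(d-1)/2}\right\rceil.
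\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main} and \eqref{eq:cheb}, for each $k$ we have $|\ol D_k(x)-\Delta_k(x)|\le\eta$ with probability at least $2/3$. Hence $\PP\{\ol D_k(x)\le\gamma+\epsilon\}\ge1/2$ holds if $\Delta_k(x)\le\gamma+\epsilon-\eta$, and only if $\Delta_k(x)\le\gamma+\epsilon+\eta$. For $a>0$, the inequality $\Delta_k(x)\le\gamma+a$ is equivalent to $s_k\le s(a)$, that is, to $k\ge(1+1/s(a))^{(d-1)/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cost}]
The condition $d^{-1/9}\le\epsilon\le c_\gamma$ forces $d$ to be large, so $\eta\le\epsilon/2$. By Theorem \ref{thm:cost}, it suffices to estimate $s(\epsilon)$ for small $\epsilon$.

\smallskip\noindent\emph{General measures.}
By \eqref{eq:cheb} and \eqref{eq:cubic}, $\ol d(x;s)\ge1/2-C_\gamma/\sqrt{1+s}$. So $s(\epsilon)\le C_\gamma$, which recovers the lower bound of \cite{BLO}.

Next, let $u$ attain $\ol d(x)$, and put $b=\ip xu$. The function $F_u$ is log-concave and $1$-Lipschitz, and $F_u(b)=\gamma$. Therefore $F_u(b+h)\le\gamma e^{ah}$ for all $h\in\R$ and some $a\in[0,1/\gamma]$. It follows that
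\[
\ol d(x;s)\le\E F_u(b+\sqrt sZ)\le\gamma e^{s/(2\gamma^2)}~.
\]
So $s(\epsilon)\ge c_\gamma\epsilon$, which gives the upper bound. For Gaussian $\mu$ we have $\ol d(x;s)=\Phi(-\|x\|/\sqrt{1+s})$. Then $s(\epsilon)\le C_\gamma\epsilon$, and the upper bound is attained.

\smallskip\noindent\emph{Symmetric measures.}
Let $u$ be any unit vector and $b=\ip xu$. If $b\ge0$, then $\E F_u(b+\sqrt sZ)\ge1/2$. Suppose that $b<0$. The density of $F_u$ is even and unimodal, so
\[
g(h)=F_u(b+h)+F_u(b-h)-2F_u(b)
\]
is nonnegative and nondecreasing for $h\ge0$. For any symmetric random variable $V$,
\begin{equation}\label{eq:sym}
\E F_u(b+V)=F_u(b)+\tfrac12\E g(|V|)~.
\end{equation}
In particular, $\ol d(x;s)$ is nondecreasing in $s$. Let $\beta=(1/2-\gamma)/2$ and $h_0=\gamma^{-1/2}+\beta^{-1/2}$. For $h\ge h_0$, \eqref{eq:cheb} and Chebyshev's inequality give $F_u(b+h)\ge1-\beta$. So either $F_u(b)\ge\gamma+\beta$, or $g(h)\ge1-\beta-2(\gamma+\beta)=\beta$ for all $h\ge h_0$. Since $F_u(b)\ge\gamma$ in every direction, we obtain
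\[
\ol d(x;s)\ge\gamma+\beta\,\Phi(-h_0/\sqrt s)~.
\]
Hence $s(\epsilon)\le C_\gamma/\log(1/\epsilon)$, which gives the lower bound for symmetric measures.

To see that it is attained, let $\mu$ be uniform on $[-\sqrt3,\sqrt3]^d$, and let $x=be_1$ with $b=-\sqrt3(1-2\gamma)$. Then $F_{e_1}(b)=\gamma$. If $u_1\le0$, then $\mu(H(x,u))\ge1/2$. If $u_1>0$, then $\mu(H(x,u))=\E F_{e_1}(b+V)$ for a symmetric $V$, and this is at least $\gamma$ by \eqref{eq:sym}. So $\ol d(x)=\gamma$. For $u=e_1$, the function $g\le1$ vanishes on $[0,2\sqrt3\gamma]$. Thus $\ol d(x;s)\le\gamma+e^{-6\gamma^2/s}$, and $s(\epsilon)\ge6\gamma^2/\log(1/\epsilon)$.

\smallskip\noindent\emph{A skewed measure.}
Let $\nu$ be the law of $(Y-1,G_2,\ldots,G_d)$, where $Y$ is a standard exponential variable independent of $G$. Let $x_b=(b-1)e_1$ for $b\ge0$, and put
\[
q_b(s)=\PP\{Y+\sqrt sZ>b\}=\E\min(1,e^{-b+\sqrt sZ})~.
\]
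For a unit vector $u$ with first coordinate $r$, we have $\nu(H(x_b,u))=\Psi_{x_b}(re_1)$. This equals $1-q_b(r^{-2}-1)$ if $r>0$, $q_b(r^{-2}-1)$ if $r<0$, and $1/2$ if $r=0$. In particular, it does not depend on $d$.

Let $b_0=\log(5/2)$. For all $h\ge0$,
\[
0.4=e^{-b_0}\le\tfrac12\big(\min(1,e^{-b_0+h})+e^{-b_0-h}\big)\le\tfrac12(1+e^{-2b_0})=0.58~.
\]
Averaging over $h=\sqrt s|Z|$ gives $q_{b_0}(s)\in[0.4,0.58]$ for all $s$. Hence
\begin{equation}\label{eq:deep}
\ol d(x_{b_0})\ge2/5~.
\end{equation}
The depth is continuous and $\ol d(x_0)=0$. So, given $\gamma<2/5$, there is $b\in(0,b_0)$ with $\ol d(x_b)=\gamma$. Let $r_*\in[-1,1]$ minimize $r\mapsto\Psi_{x_b}(re_1)$; the minimum is $\gamma$. We have $r_*\ne-1$, because $q_b(0)=e^{-b}>\gamma$. We also have $r_*\ne1$, because $q_b(s)=e^{-b+s/2}+o(s)>q_b(0)$ for small $s>0$. Therefore $s(\epsilon)\ge r_*^{-2}-1>0$ for all $\epsilon>0$, where $r_*$ depends only on $\gamma$. This gives $k_\epsilon(x_b)\le e^{C_\gamma d}$.
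\end{proof}

\section{Location of the random Tukey median}\label{sec:median}

In this section we locate the maximizers of $\ol D_k$ without any symmetry assumption. Recall that the mean of $\mu$ is the origin.

\begin{theorem}\label{thm:median}
Let $\mu$ be isotropic and log-concave, and let $Cd\le k\le e^{cd}$. With probability at least $1-2/k$, the function $\ol D_k$ attains its maximum, and every maximizer $m_k$ satisfies
\[
\|m_k\|\le C\Big(\frac{\log k}d+d^{-1/5}\Big)~.
\]
\end{theorem}

For polynomial $k$, the random depth varies on the unit ball by less than the error term of Theorem \ref{thm:main}. We therefore need a finer estimate near $1/2$. It comes from the second term in the definition of $\omega$, combined with the following result of Klartag \cite[Corollary 1.2]{Kla26}:
\begin{equation}\label{eq:klartag}
\PP\{\|F_U-\Phi\|_\infty\le C/d\}\ge9/10~.
\end{equation}
For related bounds obtained from second order concentration on the sphere, see \cite{BCG20}.

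\begin{lemma}\label{lem:gauss}
Let $d^{-1/2}\le r\le1/2$ and $\xi(r)=Cr(r^2+d^{-1/4}\log^3d)$. Then
\[
\PP\{\|F_U-\Phi\|_\infty>\xi(r)\}\le e^{-(d-1)r^2/2}~.
\]
\end{lemma}

Together with \eqref{eq:cap}, the lemma gives, for every $x$ and every such $r$,
\[
\PP\big\{\ol D_k(x)<\Phi(-r\|x\|)-\xi(r)\big\}\le2ke^{-(d-1)r^2/2}~.
\]
By \eqref{eq:cheb}, this contains \eqref{eq:BLO} without the factor $\log^2(1/r)$.

\begin{proof}[Proof of Theorem \ref{thm:median}]
Take $r^2=4(\log k)/(d-1)$. If $c$ is small, then $r\le1/2$ and $\xi(r)\le1/8$. By Lemma \ref{lem:gauss}, with probability at least $1-1/k$,
\[
\sup_{x\in\R^d}\Big|\ol D_k(x)-\Phi\big(\min_i\ip x{U_i}\big)\Big|\le\xi(r)~.
\]
On this event, every $x$ with $\ol D_k(x)\ge\ol D_k(0)$ satisfies $\min_i\ip x{U_i}\ge-C\xi(r)$.

We combine this with a standard bound on the inradius of a random polytope. Let $a^2=\log(k/d)/(8d)$. Integrating the density of $\ip U\theta$ over $[a,a+d^{-1/2}]$ shows that each cap $\{u:\ip u\theta\le-a\}$ has measure at least $ce^{-2da^2}=c(d/k)^{1/4}$. For $k\ge Cd$, this is at least $\sqrt{d/k}$. By the $\epsilon$-net theorem \cite{BEHW89}, the probability that some such cap contains no $U_i$ is at most
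\[
2\Big(\frac{2ek}{d+1}\Big)^{d+1}2^{-\sqrt{dk}/2}\le e^{-d}\le\frac1k~.
\]
Outside this event, $\min_i\ip x{U_i}\le-a\|x\|$ for all $x$.

Thus, with probability at least $1-2/k$, the set $\{x:\ol D_k(x)\ge\ol D_k(0)\}$ is compact and lies in the centered ball of radius
\[
\frac{C\xi(r)}a\le C\sqrt{\frac{\log k}{\log(k/d)}}\,\Big(\frac{\log k}d+\frac{\log^3d}{d^{1/4}}\Big)~.
\]
The square root is at most $\sqrt2$ if $k\ge d^2$. If $k<d^2$, the whole expression is at most $Cd^{-1/5}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gauss}]
As before, we may assume that $\mu$ has compact support. Take $N$ from Proposition \ref{prop:seminorm}, and let $\ell=C\log^{3/2}d$ bound $\E N(G)$. Let $T=2C_0\sqrt{\log d}$. Lemma \ref{lem:tail} with $k=2^{d-1}$ shows that $R_T\le1/d$ on $\frac12B$, and that $R_T(U)\le1/d$ with probability at least $1-e^{-d}$. Let $A$ be the set of unit vectors $w$ with
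\[
N(w)\le20\ell/\sqrt d~,\qquad R_T(w)\le1/d~,\qquad\|F_w-\Phi\|_\infty\le C/d~.
\]
This set is closed, since the three functions of $w$ are lower semicontinuous. By \eqref{eq:Nfacts} and \eqref{eq:klartag}, it has measure at least $1/2$. So, except with probability $\frac12e^{-(d-1)r^2/2}+e^{-d}\le e^{-(d-1)r^2/2}$, we have both $R_T(U)\le1/d$ and the decomposition \eqref{eq:levy}.

In that case $N(U)\le N(w)+2\ell r\le C\ell r$. Comparing $U$ with $w$ in \eqref{eq:kol} gives
\[
\|F_U-\Phi\|_\infty\le CT^3\ell r^2+C/d\le Cr^2\log^3d~.
\]
Comparing $U$ with $v$ instead, and using $N(U-v)\le N(w)$ and \eqref{eq:cubic}, gives
\[
\|F_U-\Phi\|_\infty\le Cd^{-1/2}\log^3d+Cr^3~.
\]
Use the first bound if $r\le d^{-1/4}$, and the second otherwise.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:median}]
The first assertion follows from Theorem \ref{thm:median}. Gr\"unbaum's inequality for log-concave measures \cite{LV07} gives $\ol d(0)\ge1/e$. By \eqref{eq:cheb}, every Tukey median then has norm at most $\sqrt e<2$, which gives the second assertion.

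For the third, let $m$ be a Tukey median of the measure $\nu$ of Section \ref{sec:cost}. By \eqref{eq:deep}, $\PP\{Y-1\ge\ip m{e_1}\}\ge2/5$. Hence $\ip m{e_1}\le\log(5/2)-1<-0.083$.
\end{proof}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:stein}}

We use Eldan's stochastic localization \cite{Eld13}. For $t\ge0$ and $\theta\in\R^d$, let $\mu_{t,\theta}$ be the probability measure proportional to $e^{\ip\theta z-t\|z\|^2/2}\mu(dz)$. Denote its mean by $a(t,\theta)$ and its covariance by $A(t,\theta)$. Given a standard Brownian motion $(W_t)$ in $\R^d$ and $y\in\R^d$, let
\[
\theta_t^y=y+W_t+\int_0^ta(s,\theta_s^y)\,ds~,\qquad A_t=A(t,\theta_t^0)~.
\]
We quote the following from \cite[Lemmas 2.1 and 2.4, Proposition 2.5, Corollary 2.6]{KLpar}.
\begin{itemize}
\item The map $y\mapsto\theta_t^y$ is smooth and $e^{C_\mu t}$-Lipschitz. Its derivative $M_t$ at $0$ solves $\frac d{dt}M_t=A_tM_t$ with $M_0=I$.
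\item The vector $\theta_t^y$ has the law of $y+W_t+tX^y$, where $X^y\sim\mu_{0,y}$ is independent of $W$.
\item As $t\to\infty$, $\theta_t^0/t$ converges almost surely to a vector $X\sim\mu$.
\end{itemize}
We also use two standard properties of the covariance process (see \cite{KL22}). First, $A_t\preceq I/t$. Second,
\[
dA_t=\sum_{i=1}^d\Gamma_{i,t}\,dW_{i,t}-A_t^2\,dt~,
\]
where the matrices $\Gamma_{i,t}$ are the slices of the tensor of third central moments of $\mu_{t,\theta_t^0}$.

\smallskip\noindent\emph{A bound for $M_t$.}
The argument in this step follows the usual control of $\|A_t\|_\op$, as in \cite{KL22}. Let $\zeta=\min(1,\inf\{t:\|A_t\|_\op\ge2\})$. By (F2) and duality, $\|\E[\ip Vu\,VV^\top]\|_\HS^2\le8\|u\|^2$ for every isotropic log-concave $V$. By rescaling and the symmetry of the tensor, for $t\le\zeta$ and unit $u$,
\[
\sum_i\|\Gamma_{i,t}u\|^2=\Big\|\sum_iu_i\Gamma_{i,t}\Big\|_\HS^2\le8\|A_t\|_\op^3\le64~.
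\]
That is, $\sum_i\Gamma_{i,t}^2\preceq64I$. For $\beta>0$, the second derivative of $A\mapsto\Tr e^{\beta A}$ in a symmetric direction $\Gamma$ is at most $\beta^2\Tr(e^{\beta A}\Gamma^2)$. By It\^o's formula, the drift of $\Tr e^{\beta A_t}$ is at most $32\beta^2\Tr e^{\beta A_t}$ up to time $\zeta$. Since $A_0=I$, we get for $t<1$
\[
e^{2\beta}\,\PP\{\zeta\le t\}\le\E\Tr e^{\beta A_{t\wedge\zeta}}\le d\,e^{\beta+32\beta^2t}~.
\]
The choice $\beta=1/(64t)$ gives $\PP\{\zeta\le t\}\le d\,e^{-1/(128t)}$, and so $\E\zeta^{-2}\le C\log^2d$. For $t\ge1$,
\[
\|M_t\|_\op\le\exp\int_0^t\|A_s\|_\op\,ds\le\exp\Big(2\zeta+\int_\zeta^t\frac{ds}s\Big)\le\frac{e^2t}\zeta~.
\]
Hence $M_t^\top/t$ converges weakly in $L^2$, along a sequence $t\to\infty$, to a random matrix $\tau$. By weak lower semicontinuity of norms, $\E\|\tau\|_\op^2\le C\log^2d$.

\smallskip\noindent\emph{The Stein identity.}
Since $X$ is bounded, it suffices to prove \eqref{eq:stein} for smooth $f$ with compact support. Differentiate the identity
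\[
\E f(\theta_t^y/t)=\int\E f\big(z+(y+W_t)/t\big)\,\mu_{0,y}(dz)
\]
at $y=0$. As $\mu$ has mean zero, this gives
\[
\E\big[(M_t^\top/t)\nabla f(\theta_t^0/t)\big]=\int\Big(z\,\E f(z+W_t/t)+\frac1t\E\nabla f(z+W_t/t)\Big)\mu(dz)~.
\]
The right-hand side tends to $\E[Xf(X)]$. Since $\nabla f(\theta_t^0/t)\to\nabla f(X)$ in $L^2$, the left-hand side tends to $\E[\tau\nabla f(X)]$ along the chosen sequence. \qed

\end{document}
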